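# Ranks in adaptive low-rank Galerkin methods for parametric elliptic PDEs: sharp exponents in the number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank bounds for the adaptive Galerkin method of Bachmayr and Yang carry a factor $J^2$, where $J$ is the number of separated parameters. They also assume that all Galerkin solutions are well approximable in low rank. It is shown that the exponent cannot be lowered and that the assumption cannot be moved to the exact solution. For every dimension tree, there are problems of small contrast whose exact and Galerkin solutions have rank one, while the computed ranks are of order $J^2$ up to logarithms. If only the exact solution has rank one and the Galerkin tolerance is sufficiently small in terms of $m$, the second iterate can have rank at least $\frac12\binom Jm$ for every Galerkin solver. For soft thresholding on the linear tree at small contrast, it can have rank $J^{m+2}$ up to logarithms. Upper bounds in terms of the exact solution show that, for each $m$, both exponents are sharp in a range of contrasts and tolerances. The lower bounds assume that residuals are evaluated exactly or sufficiently accurately.

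*Keywords.* parametric elliptic PDEs, hierarchical tensors, soft thresholding, adaptive Galerkin methods, lower bounds

*Mathematics Subject Classification.* 41A46, 41A63, 65F55, 65N12, 65N30

## 1. Introduction

The cost of a low-rank solver is governed by the largest ranks that it produces. One would therefore like all iterates to have ranks comparable to those of best approximations of the solution. We study how far this holds for the diffusion problem
$$
-\nabla\cdot(a\nabla u)=f\ \text{ in } D,\qquad u|_{\partial D}=0,\qquad a(x,y)=\bar a(x)+\sum_{j\ge1}y_j\theta_j(x),
$$
where $f\in L_2(D)$, the $y_j$ are independent and uniformly distributed in $[-1,1]$, and $a$ is bounded and uniformly positive.

Bachmayr and Yang [8] assign a tensor mode to each of $y_1,\dots,y_J$ and keep $x$ and all other parameters in one further mode. We measure the contrast caused by the separated parameters by a number $\delta\in(0,1)$ with
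$$
\sum_{j\le J}|\theta_j|\le\delta\Bigl(\bar a-\sum_{j>J}|\theta_j|\Bigr)\quad\text{a.e. in } D. \tag{1.1}
$$
Their method generates nested product index sets $\Lambda^k$. It solves each Galerkin system to a relative tolerance $\eta$ by the soft-thresholded Richardson iteration of Bachmayr and Schneider [7].

### 1.1. Two questions on rank bounds

Suppose that the hierarchical singular values of *all Galerkin solutions* $\mathbf u_{\Lambda^k}$ satisfy $\sigma_n\le Mn^{-s-1/2}$, or $\sigma_n\le Ce^{-cn^\beta}$. For the iterates $\mathbf u_k$ with residual bounds $\varepsilon_k$, the estimates in [8, Theorem 9] then read, respectively,
$$
\operatorname{rank}(\mathbf u_k)\lesssim (J+1)^2(M/\varepsilon_k)^{1/s},\qquad 
\operatorname{rank}(\mathbf u_k)\lesssim (J+1)^2(1+|\ln\varepsilon_k|)^{1/\beta}. \tag{1.2}
$$
On the basis of experiments, it is conjectured in [8, Remark 11] that the prefactors can be reduced or removed. The relation between the low-rank approximability of Galerkin solutions and that of the exact solution $\mathbf u$ is left open in [8, Section 6].

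### 1.2. Main results

We address both questions. All examples are one-dimensional, use the hierarchical hat basis, and have a smooth solution that does not depend on $y$. Residuals are evaluated exactly in the examples; see Remark 6 for approximate ones.

1. *The exponent 2 in (1.2) is optimal* (Theorem 9). For small $\delta$ and every dimension tree, the ranks can reach $J^2(\log J)^{-C}$ at accuracy $(\log J)^{-C}$, although all Galerkin solutions have rank one. For complete binary trees, no logarithms are needed.

2. *Galerkin discretization can destroy low rank* (Theorems 12 and 13). If $m\le J$, $\delta\le\frac12$ and $\eta\le c(\delta/44)^m$, the rank of $\mathbf u_2$ can be at least $\frac12\binom Jm$, whichever solver is used. With the solver of [8], the linear tree and small $\delta$, it can reach $J^{m+2}(\log J)^{-C}$.

3. *There are matching upper bounds* (Theorem 4). If $\eta\ge C\delta^{m+1}$, all iterates have ranks within a factor $O(J^{m+2})$ of best approximation ranks of $\mathbf u$ at proportional accuracy. A factor $O(J^m)$ suffices to meet the Galerkin tolerance. This holds in the full setting of [8], without assumptions on Galerkin solutions.

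For each $m\ge1$ and sufficiently small $\delta$, the two ranges of $\eta$ overlap. In the overlap, the worst-case rank overhead of the method on the linear tree is $J^{m+2}$ up to logarithms.

### 1.3. Relation to existing works

The factor $J^2$ originates in [7]. There, Remark 3.5 shows that the *error* of thresholding a rank-one tensor can be proportional to the tensor order. We show that a diffusion operator can convert this error into rank that survives all subsequent thresholding. The accumulation of thresholding errors along the tree is also a concern in time integration [6]. For vectors, limitations of soft thresholding are proved in [10].

The methods in [4, 5] obtain rank bounds in terms of the exact solution by intermittent recompression. The recompressed iterates need not meet a Galerkin tolerance, so our lower bounds do not apply to them.

Our upper bound combines the Neumann series argument of [3, Section 3] (see also [9]) with the analysis in [7]. The examples use two classical facts. Finite elements replace unresolved oscillations of a coefficient by their arithmetic mean [1], and tensor product stochastic Galerkin systems decouple at Gauss points [2].

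### 1.4. Outline

Section 2 describes the method, and Section 3 contains the upper bounds. Section 4 provides the common ingredients of the examples. The lower bounds are proved in Sections 5 and 6.

## 2. Hierarchical tensors and the adaptive method

### 2.1. Basis expansion and ranks

Expansion in a Riesz basis of $H_0^1(D)$ and in orthonormal Legendre polynomials $L_n$ gives
$$
\mathbf A\mathbf u=\mathbf f,\qquad \mathbf A=\mathbf A_*+\sum_{j=1}^J\mathbf B_j\otimes\mathbf N_j .
$$
Here $\mathbf A_*$ and $\mathbf B_j$ act on mode $0$ only, $\mathbf N_j$ is multiplication by $y_j$, and $\mathbf f$ has rank one. The matrices $\mathbf N_j$ are tridiagonal with zero diagonal and nonnegative entries, and $\mathbf N_jL_0=L_1/\sqrt3$.

The bounds on $a$ and the Riesz constants give an interval $[\gamma,\Gamma]$ containing the spectra of $\mathbf A$ and $\mathbf A_*$. We put
$$
\kappa=\Gamma/\gamma,\qquad \omega=2/(\gamma+\Gamma),\qquad \rho=1-\omega\gamma .
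$$
For a finite product set $\Lambda=\Lambda_0\times\dots\times\Lambda_J$, let $\mathbf R_\Lambda$ be the restriction to $\Lambda$, and let $\mathbf A_\Lambda=\mathbf R_\Lambda\mathbf A\mathbf R_\Lambda$ and $\mathbf f_\Lambda=\mathbf R_\Lambda\mathbf f$. The Galerkin solution is denoted by $\mathbf u_\Lambda$. When $\Lambda$ is fixed, $\mathbf N_j$ stands for its restriction to $\Lambda_j$.

We label each matricization of a binary dimension tree by the side not containing mode $0$. The labels $t$ are the $E=2J-1$ nodes of a binary tree $\mathbb T$ with root $\{1,\dots,J\}$. The *linear tree* used in [8] has the nodes $\{j\}$ and $\{j,\dots,J\}$.

We write $\sigma_{t,n}$ and $\operatorname{rank}_t$ for singular values and rank at $t$, and set
$$
\operatorname{rank}(\mathbf v)=\max_t\operatorname{rank}_t(\mathbf v),\qquad r_{\rm best}(\mathbf v,\varepsilon)=\min\{\operatorname{rank}(\mathbf w):\|\mathbf v-\mathbf w\|\le\varepsilon\}.
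$$
By the Eckart–Young theorem,
$$
\sigma_{t,R}(\mathbf v)\ge\sigma>0\quad\Longrightarrow\quad \operatorname{rank}_t(\mathbf w)\ge R-\|\mathbf v-\mathbf w\|^2/\sigma^2 . \tag{2.1}
$$

### 2.2. Soft thresholding

The map $\operatorname{ST}_{t,\tau}$ replaces each singular value $\sigma$ at $t$ by $(\sigma-\tau)_+$. It is nonexpansive and does not increase any singular value at any node [7, Proposition 3.2 and Lemma 3.3]. The composition over all nodes is $\operatorname{ST}_\tau$. All our results hold for every order of composition.

We also use the nonexpansive radial map $\operatorname{Sh}_\tau(\mathbf x)=(1-\tau/\|\mathbf x\|)_+\mathbf x$.

**Lemma 1.** *(i) If $P$ is an orthogonal projection acting on mode $0$ and $P\mathbf v=\mathbf v$, then*
$$
\|P\operatorname{ST}_\tau(\mathbf x)-\mathbf v\|\le\|P\mathbf x-\mathbf v\|+\tau\sum_t\sqrt{\operatorname{rank}_t(\mathbf v)} .
$$
*(ii) For every $\mathbf x$,*
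$$
\|\operatorname{ST}_\tau(\mathbf x)-\operatorname{Sh}_{E\tau}(\mathbf x)\|\le2\tau\sum_{t:\ \operatorname{rank}_t(\mathbf x)>1}\sqrt{\operatorname{rank}_t(\mathbf x)} .
$$

*Proof.* (i) It suffices to treat one node. Let $X,V$ be the matricizations of $\mathbf x,\mathbf v$, with mode $0$ among the rows. Thresholding gives $XC$, where $C$ is a contraction and $X-XC$ has spectral norm at most $\tau$. Let $P'\le P$ be the orthogonal projection onto the range of $V$. Then
$$
PXC-V=\bigl[(P'X-V)+(P-P')XC\bigr]-P'(X-XC).
$$
By orthogonality, the bracket has Hilbert–Schmidt norm at most $\|PX-V\|$. The last term has norm at most $\tau\sqrt{\operatorname{rank}V}$.

(ii) We have $\operatorname{Sh}_{E\tau}=(\operatorname{Sh}_\tau)^E$, and all intermediate results are multiples of $\mathbf x$. On such multiples, $\operatorname{ST}_{t,\tau}$ and $\operatorname{Sh}_\tau$ agree if $\operatorname{rank}_t(\mathbf x)\le1$. Otherwise they differ by at most $\tau\sqrt{\operatorname{rank}_t(\mathbf x)}+\tau$. By nonexpansiveness, the total difference is at most the sum of these differences. ∎

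### 2.3. The adaptive Galerkin method

The solver STSolve [8, Algorithm 1] has parameters $\vartheta,\nu\in(0,1)$ and $\tau_0\ge\omega\|\mathbf f\|/E$. Starting from $\mathbf w_0=0$, it computes
$$
\mathbf x_i=\mathbf w_i-\omega(\mathbf A_\Lambda\mathbf w_i-\mathbf f_\Lambda),\qquad \mathbf w_{i+1}=\operatorname{ST}_{\tau_i}(\mathbf x_i).
$$
It sets $\tau_{i+1}=\vartheta\tau_i$ if
$$
\rho\Gamma\|\mathbf w_{i+1}-\mathbf w_i\|\le(1-\rho)\nu\|\mathbf A_\Lambda\mathbf w_{i+1}-\mathbf f_\Lambda\|, \tag{2.2}
$$
and $\tau_{i+1}=\tau_i$ otherwise. It stops at the first index $i_*$ at which the Galerkin residual meets the given tolerance.

The adaptive method [8, Algorithm 2] starts from $\mathbf u_0=0$ and empty index sets. Given an approximation $\mathbf r_k$ of $\mathbf A\mathbf u_k-\mathbf f$, it enlarges $\Lambda^k$ to $\Lambda^{k+1}$. It then uses STSolve to find $\mathbf u_{k+1}$, supported in $\Lambda^{k+1}$, with
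$$
\|\mathbf A_{\Lambda^{k+1}}\mathbf u_{k+1}-\mathbf f_{\Lambda^{k+1}}\|\le\eta\|\mathbf r_k\|. \tag{2.3}
$$
By an *arbitrary solver* we mean any rule for choosing such a tensor.

The enlargement [8, Algorithm 3] uses the contractions $\pi^{(j)}_\mu(\mathbf r_k)$, which are the norms of the slices with index $\mu$ in mode $j$. The candidates are the unused indices in mode $0$ and the next Legendre degree in each other mode. With a bulk parameter $\alpha\in(0,1)$, there are two stages.

- **(E1)** Add candidates in order of decreasing contraction, at least one, until their squared contractions and $\|\mathbf R_{\Lambda^k}\mathbf r_k\|^2$ sum to at least $\alpha^2\|\mathbf r_k\|^2$. Accept the resulting product set if $\|\mathbf R_{\Lambda^{k+1}}\mathbf r_k\|\ge\alpha\|\mathbf r_k\|$.
- **(E2)** Otherwise, return to $\Lambda^k$ and add the next degree in every mode $j\ge1$. Then add candidates in mode $0$ in decreasing order, at least one, until the acceptance inequality holds.

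With exact residuals, the method converges if $\alpha^2\kappa<1$ and $\eta\kappa<\alpha$ [8, proof of Theorem 9]. Its output $\mathbf u_\varepsilon$ is then the first iterate with $\|\mathbf r_k\|\le\varepsilon$.

## 3. Rank bounds in terms of the exact solution

We first compare Galerkin solutions with $\mathbf u$.

**Proposition 2.** *Let $\Lambda$ be a finite product set, $\varepsilon\ge\|\mathbf u-\mathbf R_\Lambda\mathbf u\|$ and $m\in\mathbb N_0$. There is $\mathbf v$ supported in $\Lambda$ with*
$$
\|\mathbf u_\Lambda-\mathbf v\|\le2\kappa\delta^{m+1}\varepsilon,\qquad \operatorname{rank}(\mathbf v)\le\binom{J+m}m\bigl(1+r_{\rm best}(\mathbf u,\delta\varepsilon)\bigr).
$$

*Proof.* Let $\|\cdot\|_*$ be the energy norm of $\mathbf A_*$, and let $P_*$ be the corresponding orthogonal projection onto tensors supported in $\Lambda$. This projection is a Kronecker product of operators on the single modes. By (1.1), $\mathbf H=\operatorname{Id}-\mathbf A_*^{-1}\mathbf A$ satisfies $\|\mathbf H\|_*\le\delta$. With the rank-one tensor $\mathbf h=\mathbf A_*^{-1}\mathbf f$, we have
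$$
\mathbf u=\mathbf h+\mathbf H\mathbf u,\qquad \mathbf u_\Lambda=P_*(\mathbf h+\mathbf H\mathbf u_\Lambda).
$$
Together with Céa's lemma, this gives
$$
\|\mathbf u_\Lambda-P_*\mathbf u\|_*\le\delta\|\mathbf u_\Lambda-\mathbf u\|_*\le\delta\sqrt{\Gamma\kappa}\,\varepsilon .
$$

Let $\tilde{\mathbf u}$ attain $r_{\rm best}(\mathbf u,\delta\varepsilon)$, and put $\mathbf v_0=P_*\tilde{\mathbf u}$ and $\mathbf v_{i+1}=P_*(\mathbf h+\mathbf H\mathbf v_i)$. Then
$$
\|\mathbf u_\Lambda-\mathbf v_m\|\le\sqrt\kappa(\sqrt\kappa+1)\delta^{m+1}\varepsilon .
$$
At a node $t$, the singular vectors of $\mathbf v_0$ and $P_*\mathbf h$ on the side of $t$ span a space of dimension at most $1+\operatorname{rank}(\tilde{\mathbf u})$. Those of $\mathbf v_m$ lie in the sum of the images of this space under monomials of degree at most $m$ in the commuting matrices $\mathbf N_j$, $j\in t$. There are at most $\binom{J+m}m$ such monomials. ∎

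The next statement is a version of [7, Theorem 5.1] that needs no decay assumption.

**Proposition 3.** *Let $c=(1-\rho)(1-\nu)/(4\Gamma)$. All iterates of STSolve with tolerance $\varepsilon$ satisfy*
$$
\operatorname{rank}(\mathbf w_i)\le CJ^2\max\{1,r_{\rm best}(\mathbf u_\Lambda,c\varepsilon)\},\qquad C=C(\kappa,\vartheta,\nu).
$$

*Proof.* Denote the maximum by $r$, and choose $\mathbf v$ of rank at most $r$ with $\|\mathbf u_\Lambda-\mathbf v\|\le c\varepsilon$. For $e_i=\|\mathbf u_\Lambda-\mathbf w_i\|$, Lemma 1(i) with $P=\operatorname{Id}$ gives
$$
e_{i+1}\le\rho e_i+2c\varepsilon+E\tau_i\sqrt r . \tag{3.1}
$$
For $i<i_*$ we have $\varepsilon<\Gamma e_i$, and thus $2c\varepsilon\le\frac12(1-\rho)(1-\nu)e_i$. We claim that
$$
e_i\le C_1E\tau_i\sqrt r\quad(i<i_*),\qquad C_1=\frac2{\vartheta(1-\rho)(1-\nu)} .
$$
For $i=0$, this follows from $e_0\le\|\mathbf f\|/\gamma\le E\tau_0/(1-\rho)$. Now let $i+1<i_*$. If the threshold is kept, the claim follows from $e_{i+1}\le\frac{1+\rho}2e_i+E\tau_i\sqrt r$. If it is reduced, (2.2) implies $\rho e_i\le(\rho+(1-\rho)\nu)e_{i+1}$. Then (3.1) gives $\frac12(1-\rho)(1-\nu)e_{i+1}\le E\tau_i\sqrt r$, which is again the claim.

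Finally, $\|\mathbf x_i-\mathbf v\|\le\rho e_i+c\varepsilon\le e_i$. Hence at each node, at most $r+e_i^2/\tau_i^2\le(1+C_1^2E^2)r$ singular values of $\mathbf x_i$ exceed $\tau_i$. This number bounds the rank of $\mathbf w_{i+1}$. ∎

**Theorem 4.** *Let $m\in\mathbb N_0$ and $\eta\ge16\kappa^3\delta^{m+1}/(1-\nu)$. Assume $\|\mathbf r_k\|\ge\frac12\|\mathbf A\mathbf u_k-\mathbf f\|$, as is ensured in [8], and put*
$$
R_k=\binom{J+m}m\bigl(1+r_{\rm best}(\mathbf u,\delta\|\mathbf u-\mathbf u_k\|)\bigr).
$$
*Then (2.3) can be met by a tensor of rank at most $R_k$. All iterates of STSolve on $\Lambda^{k+1}$, including $\mathbf u_{k+1}$, have rank at most $C(\kappa,\vartheta,\nu)J^2R_k$.*

*Proof.* The index sets are nested, so Proposition 2 applies to $\Lambda^{k+1}$ with $\varepsilon=\|\mathbf u-\mathbf u_k\|$. Since $1-\rho\ge1/\kappa$ and $\|\mathbf r_k\|\ge\gamma\varepsilon/2$, we have $2\kappa\delta^{m+1}\varepsilon\le c\eta\|\mathbf r_k\|$, with $c$ as in Proposition 3. The first assertion follows from $c\Gamma\le1$, and the second from Proposition 3. ∎

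## 4. Construction of test problems

From now on, $D=(0,1)$ and there are no parameters beyond $y_J$. We use the hierarchical hat basis, which is orthonormal in $H_0^1(D)$. Its derivatives are the $L_2$-normalized Haar functions $h_I$, indexed by dyadic intervals $I$.

A *test problem* is a problem of this kind with $|a-1|\le\delta\le\frac12$ and (1.1), smooth $f$, and a smooth solution $u\ne0$ independent of $y$ with $\|\mathbf u\|\le2$. We take $\gamma=1-\delta$ and $\Gamma=1+\delta$, so that $\omega=1$. Unless stated otherwise, $\mathbf r_k=\mathbf A\mathbf u_k-\mathbf f$.

### 4.1. The first two refinement steps

To control the refinement, we add to the data a decoupled component with many small coefficients. Let $Q=(\frac12,\frac34)$ and assume $a=1$ on $Q$. Then $\mathbf A$ is the identity on the indices $I\subseteq Q$. Let
$$
f=-(G+Z)',
$$
where $G$ is smooth and vanishes on $Q$, and
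$$
Z\in C_c^\infty(Q),\qquad \int Z=0,\qquad \|Z\|_{L_2}=1,\qquad \sup_I|\langle Z,h_I\rangle|\le\varsigma .
$$
Such a $Z$ exists for every $\varsigma>0$: repeat a bump with mean zero on all dyadic subintervals of $Q$ of a sufficiently fine level. The Haar coefficients $\mathbf g,\mathbf z$ of $G,Z$ have disjoint supports, and $\mathbf f=\mathbf g+\mathbf z$.

**Lemma 5.** *Let $0<\eta<\alpha<1$ and*
$$
\max\{\|G\|_{L_2},\ \delta\eta,\ \varsigma\}\le c_*\le\tfrac1{10}(1-\alpha^2)\sqrt{\alpha^2-\eta^2}.
$$
*There is $\varsigma'>0$, depending only on $Z$ and $c_*$, such that the following holds for an arbitrary solver.*

1. *$\Lambda^1_j=\{0\}$ for $j\ge1$, and $\Lambda_0^1$ contains every $I$ with $|\mathbf g_I|\ge2\varsigma$.*
2. *$\Lambda_j^2=\{0,1\}$ whenever $\pi_1^{(j)}(\mathbf r_1)\ge2\varsigma$.*
3. *For $k=0,1$, no $I$ with $\pi^{(0)}_I(\mathbf r_k)\le\varsigma'$ belongs to $\Lambda_0^{k+1}\setminus\Lambda_0^k$.*
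4. *$\frac12\sqrt{1-\alpha^2}\le\|\mathbf r_k\|\le2$ for $k=0,1$.*

*Proof.* Choose $\varsigma'$ so that the entries of $\mathbf z$ of modulus below $2\varsigma'$ have joint norm at most $c_*$.

In the first step, (E1) selects a single index and yields an empty product. Hence (E2) is used, which selects the largest entries of $\mathbf f$. We have $1\le\|\mathbf r_0\|^2\le1+c_*^2$. Entries of modulus above $\varsigma$ have squared sum at most $c_*^2<\alpha^2$, so all of them are selected. Entries of modulus at least $2\varsigma'$ have squared sum at least $1-c_*^2>\alpha^2(1+c_*^2)$, so no smaller entry is selected. By minimality, the unselected part $\mathbf z_1$ of $\mathbf z$ satisfies
$$
\|\mathbf z_1\|^2\ge1-\alpha^2(1+c_*^2)-\varsigma^2\ge1-\alpha^2-2c_*^2 .
$$

For the second step, write $\mathbf r_1=\mathbf s-\mathbf z_1+\mathbf d$ with $\mathbf s=\mathbf R_{\Lambda^1}\mathbf r_1$. The three terms have disjoint supports, and $\|\mathbf s\|^2\le\eta^2(1+c_*^2)$. The part $\mathbf v$ of $\mathbf u_1$ on indices $I\not\subseteq Q$ has norm at most $2(c_*+2\eta)$. Hence
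$$
\|\mathbf d\|\le\|(\mathbf A-\operatorname{Id})\mathbf v-\mathbf g\|\le6c_* .
$$
These estimates imply assertion 4, as well as
$$
\alpha^2\|\mathbf r_1\|^2-\|\mathbf s\|^2-2\|\mathbf d\|^2\ge(1-\alpha^2)(\alpha^2-\eta^2)-75c_*^2>0, \tag{4.1}
$$
$$
\|\mathbf s\|^2+\|\mathbf z_1\|^2-c_*^2-\alpha^2\|\mathbf r_1\|^2\ge(1-\alpha^2)^2-39c_*^2>0 . \tag{4.2}
$$

Every nonzero entry of $\mathbf d$ has total Legendre degree at most one, so it contributes to at most two candidates. The candidates with contraction above $\varsigma$ thus have squared sum at most $2\|\mathbf d\|^2$. By (4.1), stage (E1) selects all of them. Since (E2) adds all new degrees, assertion 2 follows.

As $\|\mathbf z_1\|>c_*$, there are spatial candidates with contraction at least $2\varsigma'$. By (4.2), both stages stop before they reach a smaller one. ∎

**Remark 6.** The comparisons in this proof have positive margins independent of the solver, and contractions depend Lipschitz continuously on the residual. The lemma therefore persists for finitely supported approximations of the first two residuals that are sufficiently accurate, depending on the problem. For later steps, we use only convergence, nestedness and $\|\mathbf r_k\|\eqsim\|\mathbf A\mathbf u_k-\mathbf f\|$.

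### 4.2. Blocks of parameters

We need tensors whose rank is large at the root and falls off quickly along the tree. Given disjoint *blocks* $B_1,\dots,B_b\subseteq\{1,\dots,J\}$, a *transversal* is a set $S$ consisting of one element from each block. Define
$$
N=\prod_l\#B_l,\qquad N_t=\#\{S\cap t: S\text{ a transversal}\},\qquad \Sigma=\sum_{t\text{ meets a block}}\sqrt{N_t}.
$$
Throughout, $\ell=\log_2J$.

**Lemma 7.** *Let $c,c'\ge1$ and $J\ge J_0(c,c')$. For every tree and every $N_*\in[J,J^{c'}]$, there are $b\le3\log_2\ell$ blocks, whose sizes are powers of two, such that*
$$
\#B_l\ge\ell^c,\qquad N_*\ell^{-c-1}\le N\le N_*,\qquad \Sigma\le\ell^{c+1}\sqrt N .
$$
*For the linear tree, they lie in $\{j\le J/3\}$.*

*Proof.* Order the leaves depth first, visiting a smaller child first. For the linear tree, take the natural order. At most $2k+\ell$ nodes meet the first $k$ leaves. Indeed, there are $k$ such leaves and $k-1$ nodes both of whose children meet them. Every other such node has leaf $k$ in its smaller child, and by halving this happens at most $\ell$ times.

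Put $k_0=\lceil c\log_2\ell\rceil$, $n_*=\lfloor\log_2N_*\rfloor$ and $n_0=0$. As long as $n_*-n_{l-1}\ge k_0$, let
$$
k_l=\min\bigl\{k_0+\lfloor n_{l-1}/2\rfloor,\ \lfloor\ell/2\rfloor,\ n_*-n_{l-1}\bigr\},\qquad n_l=n_{l-1}+k_l,
$$
and let $B_l$ consist of the next $2^{k_l}$ leaves.

If the first term is minimal, then $n_l\ge\frac32n_{l-1}$, so this occurs at most $1+\log_{3/2}(c'\ell)$ times. The second term is minimal at most $3c'$ times and the third at most once. For large $J$, it follows that $b\le3\log_2\ell$ and that at most $b\sqrt J\le J/3$ leaves are used. Moreover, $k_l\ge k_0$ and $N=2^{n_b}\ge N_*/(4\ell^c)$.

If the first leaf of $t$ lies in $B_l$, then $N_t\le N2^{-n_{l-1}}$. The first $l$ blocks contain at most $b2^{k_0+n_{l-1}/2}$ leaves, so there are at most $(2b+1)2^{k_0+n_{l-1}/2}$ such nodes. Therefore $\Sigma\le b(2b+1)2^{k_0}\sqrt N\le\ell^{c+1}\sqrt N$. ∎

## 5. Lower bounds for the soft-thresholding solver

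Thresholding a rank-one solution causes an error of norm $E\tau$. This is enough for about $E^2$ singular values of size $\tau$. We construct an operator that spreads part of the error in this way, and use Lemma 7 to show that the new singular values survive.

### 5.1. The problem

Fix $0<\eta<\alpha<1$, let $c_*$ be the largest value allowed in Lemma 5, and put $\beta_0=c_*/16$. The only property of the threshold updates needed here is $\vartheta\tau_i\le\tau_{i+1}\le\tau_i$, so we may assume $\vartheta\le\frac12$. We require
$$
0<\delta\le\beta_0\vartheta/16 . \tag{5.1}
$$

Take $b$ blocks whose sizes are powers of two. Consider the mesh consisting of $Q_1=(0,\frac14)$, $Q_2=(\frac14,\frac12)$, $Q$, and $2N$ equal subintervals of $(\frac34,1)$. Label every second one of these subintervals as $I_S$, where $S$ runs over the transversals. Set
$$
a(x,y)=1-\delta\chi_{Q_1}(x)-\frac\delta b\sum_S\chi_{I_S}(x)\sum_{j\in S}y_j .
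$$
Let $\mathcal C$ be the set of dyadic intervals that strictly contain a mesh interval.

Choose a smooth $U$ with mean zero that vanishes on $Q$, on all $I_S$ and near the mesh points, such that
$$
\|U\|_{L_2}\le c_*,\qquad -\int_{Q_1}U\ge\frac{c_*}8,\qquad \langle\bar aU,h_I\rangle\ne0\quad(I\in\mathcal C).
$$
A smoothed version of $c_*(\chi_{Q_2}-\chi_{Q_1})$ satisfies the first two conditions strictly. Each functional in the third is nonzero on a difference of two bumps of equal mass, one in $Q_2$ and one in a suitable unlabelled subinterval of $(\frac34,1)$. A small generic perturbation therefore satisfies all three conditions.

With $G=\bar aU$, we obtain a test problem with solution $u'=U+Z$.

### 5.2. The iteration on a fixed index set

**Proposition 8.** *There is $C_0=C_0(\delta,\beta_0)\ge2$ with the following property. Assume $\#B_l\ge C_0^b$ for all $l$ and $\Sigma\le C_0^{-b}J$. Let $\Lambda$ be a finite product set with $\mathcal C\subseteq\Lambda_0$ and $0\in\Lambda_j$ for $j\ge1$. Then $\mathbf u_\Lambda=\mathbf R_\Lambda\mathbf u$ has rank one, and the iterates of STSolve satisfy*
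$$
\|\mathbf u_\Lambda-\mathbf w_{i+1}\|\ge\tfrac\vartheta{40}\|\mathbf u_\Lambda-\mathbf w_i\| . \tag{5.2}
$$
*If also $1\in\Lambda_j$ for all $j$ in the blocks, then*
$$
\|\mathbf u_\Lambda-\mathbf w_i\|\le\tfrac1{32}\vartheta^b\|\mathbf u_\Lambda\|\quad\Longrightarrow\quad\operatorname{rank}(\mathbf w_i)\ge\tfrac34N . \tag{5.3}
$$

*Proof.* We identify tensors with the $x$-derivatives of the functions they represent, regarded as elements of $L_2(D)\otimes\ell_2(\Lambda_1\times\dots\times\Lambda_J)$. This isometry in mode $0$ is compatible with thresholding. Let $\Pi$ subtract the mean in $x$.

For each $y$, the operator $\Pi a(\cdot,y)$ leaves the span of $\{h_I\}_{I\in\mathcal C}$ invariant, and every other $h_I$ is an eigenfunction. It therefore commutes with restriction to $\Lambda_0$, which gives $\mathbf u_\Lambda=\mathbf R_\Lambda\mathbf u$.

Rescale data and thresholds so that $v=u_\Lambda'$ has norm one. Then $v$ vanishes on all $I_S$, and $-\int_{Q_1}v\ge\beta_0$. Put $X_S=\frac\delta b\sum_{j\in S}\mathbf N_j$. Let $\mathbf M$ act as $\delta$ on $Q_1$, as $X_S$ on $I_S$, and as zero elsewhere. We have $\|\mathbf M\|\le\delta$ and
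$$
\mathbf w_{i+1}=\operatorname{ST}_{\tau_i}\bigl(v-\Pi\mathbf M(v-\mathbf w_i)\bigr).
$$

*Step 1: a comparison iteration.* We replace thresholding by radial shrinkage, and the mean in $x$ by the mean in $(x,y)$. With $\mathbb 1$ the constant function, define $\tilde w_0=0$ and
$$
e_i=v-\tilde w_i,\qquad c_i=-\langle\mathbf Me_i,\mathbb 1\rangle,\qquad \tilde x_i=v-\mathbf Me_i-c_i\mathbb 1,
$$
$$
\tilde w_{i+1}=\operatorname{Sh}_{E\tau_i}(\tilde x_i)=\lambda_i\tilde x_i,\qquad \lambda_i\in[0,1].
$$
Then
$$
e_{i+1}=(1-\lambda_i)v+\lambda_i(\mathbf Me_i+c_i\mathbb 1),\qquad \|\mathbf Me_i+c_i\mathbb 1\|\le\delta\|e_i\| . \tag{5.4}
$$
In particular, $\|e_i\|\le1$ and $1-\delta\le\|\tilde x_i\|\le1+\delta$.

Let $s_0=1$ and $s_{i+1}=\min\{1,E\tau_i\}$. Since $E\tau_0\ge1-\delta\ge\vartheta$, we have
$$
\vartheta s_i\le s_{i+1}\le s_i,\qquad \tfrac12s_{i+1}\le1-\lambda_i\le2s_{i+1}.
$$
Moreover, $c_0\ge\delta\beta_0$, and (5.4) gives $c_{i+1}\ge(1-\lambda_i)c_0-\delta^2\|e_i\|$. Induction using (5.1) and (5.4) now yields
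$$
\tfrac14s_i\le\|e_i\|\le4s_i,\qquad \tfrac14\delta\beta_0s_i\le c_i\le4\delta s_i . \tag{5.5}
$$

Outside the intervals $I_S$, the function $\tilde x_i$ is independent of $y$. On $I_S$, (5.4) gives
$$
\tilde x_i=-\sum_{k=0}^ip_{i,k}X_S^kL_0,\qquad p_{i,k}=c_{i-k}\lambda_{i-k}\cdots\lambda_{i-1}\ge0, \tag{5.6}
$$
where $p_{i,0}=c_i$. By (5.1) and (5.5),
$$
p_{i,k}\delta^k\le4(\delta/\vartheta)^{k+1}s_{i+1}\le\tfrac14\,16^{-k}s_{i+1}. \tag{5.7}
$$

*Step 2: distance between the two iterations.* The difference between the two means of $\mathbf Me_i$ is $(8N)^{-1}\sum_Sv_S$, where $v_S$ is the nonconstant part of $\sum_{k\ge1}p_{i,k}X_S^kL_0$. We have $\|v_S\|\le s_{i+1}$, and $v_S\perp v_{S'}$ if $S\cap S'=\emptyset$. The proportion of intersecting pairs is at most $\sum_l1/\#B_l$. Hence this difference has norm at most $(\sum_l1/\#B_l)^{1/2}s_{i+1}$.

Next, let $x'$ arise from $\tilde x_i$ by truncating (5.6) at degree $n\ge1$. By (5.7), $\|\tilde x_i-x'\|\le2^{-n}s_{i+1}$, and thus $\|x'\|\le2$. On the side of $t$, the tensor $x'$ involves only Legendre polynomials of total degree at most $n$ in the variables of one of the sets $S\cap t$. Thus $\operatorname{rank}_t(x')\le2^{n+b}N_t$, and $\operatorname{rank}_t(x')\le1$ if $t$ meets no block. If $E\tau_i\le4$, Lemma 1(ii) gives
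$$
\|\operatorname{ST}_{\tau_i}(x')-\operatorname{Sh}_{E\tau_i}(x')\|\le8\cdot2^{(n+b)/2}\,\frac\Sigma J\,s_{i+1}.
$$
If $E\tau_i>4$, both tensors on the left vanish. For the first, note that at least $E-\Sigma\ge E/2$ nodes have rank at most one, and each of these lowers the norm by $\tau_i$ or to zero.

By nonexpansiveness, $d_i=\|\mathbf w_i-\tilde w_i\|$ therefore satisfies
$$
d_{i+1}\le\delta d_i+\zeta s_{i+1},\qquad \zeta=\Bigl(\sum_l\frac1{\#B_l}\Bigr)^{1/2}+2^{1-n}+8\cdot2^{(n+b)/2}\frac\Sigma J . \tag{5.8}
$$
Hence $d_i\le2\zeta s_i$. Put $q=\beta_0\delta^2/250$ and $n=\lceil\log_2(24q^{-b})\rceil$. Since $n=O(b)$, a sufficiently large $C_0$ ensures $\zeta\le q^b/4$. Thus
$$
d_i\le\tfrac12q^bs_i,\qquad \tfrac18s_i\le\|v-\mathbf w_i\|\le5s_i . \tag{5.9}
$$
This proves (5.2).

*Step 3: a diagonal submatrix.* Under the hypothesis of (5.3), we have $s_i\le\vartheta^b/4$. Consequently $i>b$ and $\lambda_{i-1-b},\dots,\lambda_{i-1}\ge\frac12$.

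Compress the root matricization of $\tilde w_i=\lambda_{i-1}\tilde x_{i-1}$ to the orthonormal rows $\sqrt{8N}\chi_{I_S}$ and columns $L_S=\prod_{j\in S}L_1(y_j)$. The result is diagonal, because on $I_S$ only the variables in $S$ occur. The terms of (5.6) cannot cancel, since the $\mathbf N_j$ have nonnegative entries. Furthermore,
$$
\langle X_S^bL_0,L_S\rangle=b!\Bigl(\frac\delta{\sqrt3\,b}\Bigr)^b\ge\Bigl(\frac\delta{\sqrt3\,e}\Bigr)^b .
$$
Keeping only the term $k=b$, we see that every diagonal entry has modulus at least
$$
(8N)^{-1/2}\,2^{-b-3}\delta\beta_0s_i\Bigl(\frac\delta{\sqrt3\,e}\Bigr)^b\ge N^{-1/2}q^bs_i .
$$
Now (5.3) follows from (2.1) and (5.9). ∎

### 5.3. Application to the adaptive method

**Theorem 9.** *Let $0<\eta<\alpha<1$ and $\vartheta,\nu\in(0,1)$, and let residuals be exact. For every sufficiently small $\delta>0$, there are $C$ and $J_0$ such that the following holds. For each $J\ge J_0$ and each dimension tree, there is a test problem for which all Galerkin solutions $\mathbf u_{\Lambda^k}$, $k\ge1$, have rank one, while*
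$$
\|\mathbf u-\mathbf u_\varepsilon\|\eqsim\varepsilon,\qquad \operatorname{rank}(\mathbf u_\varepsilon)\ge\frac{J^2}{(\log J)^C}\qquad\text{for all }0<\varepsilon\le(\log J)^{-C}.
$$
*If $J$ is a power of two and $\mathbb T$ is the complete binary tree, one can achieve $\operatorname{rank}(\mathbf u_\varepsilon)\ge J^2/C$ for all $0<\varepsilon\le1/C$.*

*Proof.* Let $\delta$ satisfy (5.1) and be so small that the method converges.

*Choice of blocks.* Apply Lemma 7 with $c=3\log_2C_0$ and $N_*=J^2\ell^{-4c-2}$. Then $C_0^b\le\ell^c$, the block conditions of Proposition 8 hold, and $N\ge J^2\ell^{-5c-3}$.

For the complete tree, take instead two nodes of size $K=2^{-d}J$, one in each half, as blocks. Then $N_t=K^2$ at the root, $N_t=K$ at the $2d$ nodes containing exactly one block, and $N_t=1+\#t$ strictly inside a block. Summation gives $\Sigma\le11K+2d\sqrt K$. The block conditions thus hold with a fixed $d$ for all large $J$, and $N=4^{-d}J^2$.

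*The index sets.* For small $\varsigma$, Lemma 5 gives $\mathcal C\subseteq\Lambda_0^1$. By nestedness, all Galerkin solutions have rank one. We show that the second step adds degree one in all block variables.

On $\Lambda^1$, all parametric modes have dimension one, so STSolve coincides with the comparison iteration. Since $\|\mathbf f_{\Lambda^1}\|\ge\alpha\|\mathbf f\|>\eta\|\mathbf f\|$, we have $i_*\ge1$. In the normalization of the preceding proof, $\|\mathbf f\|\ge1-\delta$. The stopping rule at $i_*$ and its failure at $i_*-1$ then give
$$
\lambda_{i_*-1}\ge\tfrac12(\alpha-\eta),\qquad \|e_{i_*-1}\|\ge\tfrac12\eta .
$$
By (5.5), $c_{i_*-1}\ge\delta\beta_0\eta/32$. The normalizing factor satisfies $\|\mathbf u_{\Lambda^1}\|\ge\alpha/2$.

It follows from (5.6) that $u_1'$ has the same value on all $I_S$, with modulus bounded away from zero independently of $Z$. For each block variable,
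$$
\pi_1^{(j)}(\mathbf r_1)=3^{-1/2}\|\Pi(\theta_ju_1')\|_{L_2}
$$
is thus also bounded away from zero independently of $Z$. For sufficiently small $\varsigma$, Lemma 5 gives $1\in\Lambda_j^2$. Hence (5.3) applies to all $\Lambda^k$ with $k\ge2$.

*The output.* Let $\mathbf u_\varepsilon=\mathbf u_k$. For small $\varepsilon$, we have $k\ge2$ by Lemma 5, and $\mathbf u_k\ne0$. Apply (5.2) to the last step of the solver and use $\|\mathbf r_{k-1}\|>\varepsilon$ to obtain
$$
\tfrac{\vartheta\eta}{80}\,\varepsilon\le\|\mathbf u_{\Lambda^k}-\mathbf u_k\|\le\|\mathbf u-\mathbf u_k\|\le2\varepsilon .
$$
Since $\|\mathbf u_{\Lambda^k}\|\ge\alpha/2$, (5.3) yields $\operatorname{rank}(\mathbf u_k)\ge\frac34N$ once $\varepsilon\le\alpha\vartheta^b/128$. The assertions follow from $b\le3\log_2\ell$ and $b=2$, respectively. ∎

These problems satisfy both decay hypotheses of (1.2), for all $s,\beta>0$, with constants independent of $J$. Taking $\varepsilon=(\log J)^{-C}$ shows that neither prefactor can be replaced by $J^\lambda$ with $\lambda<2$.

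**Remark 10.** Parameters outside the blocks have $\theta_j=0$ and contribute only their thresholding steps. One can instead give all $\theta_j$ the same $L_\infty$-norm. Divide $Q_2$ into equal dyadic mesh intervals of length at most $J^{-3}$. For the unused $j$, put $\theta_j=-\frac\delta b\chi_{I_j}$ on nonadjacent ones among them, and require $U=0$ there. If these terms are omitted from the comparison iteration, they add at most $1/J$ to $\zeta$ in (5.8), which is negligible compared with $q^b$.

## 6. Lower bounds for Galerkin discretizations

We now interleave the supports of $u'$ and of the $\theta_j$ on a fine scale. The exact solution does not see the parameters, but a Galerkin solution on a coarser scale does.

### 6.1. Singular values of Galerkin solutions

Let $\mathcal S$ be a family of distinct $m$-element subsets of $\{1,\dots,J\}$, and let $n\ge1$ and $\bar g>0$. For $S\in\mathcal S$, let $z=(z_j)_{j\in S}$ run over the nodes of the product Gauss–Legendre rule with $n+1$ points per variable. Its weights $\varpi_z$ sum to one.

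Assign disjoint dyadic intervals $T\subset(0,\frac12)$ of equal length to the pairs $(S,z)$, and put
$$
g_T=\bar g\sqrt{\varpi_z/\#\mathcal S},\qquad \xi_T(y)=\frac\delta m\sum_{j\in S}z_jy_j .
$$
Let $\chi$ be the $1$-periodic extension of the indicator of $(\frac12,1)$. Let $\phi$ be smooth and $1$-periodic, supported in $(0,\frac12)+\mathbb Z$, with mean one and $\|\phi\|_{L_2(0,1)}\le2$. For a power of two $H>1/|T|$, define
$$
a(x,y)=1-\chi(Hx)\sum_T\chi_T(x)\xi_T(y),\qquad G(x)=\phi(Hx)\sum_Tg_Th_T(x). \tag{6.1}
$$
Then $\|G\|_{L_2}\le2\bar g$. Since $\chi\phi=0$, the solution is given by $u'=G+Z$.

Haar functions with $|I|>1/H$ are constant on each period. When only these are used, $\chi$ and $\phi$ can be replaced by their means $\frac12$ and $1$.

Call $\Lambda$ *coarse* if $0\in\Lambda_j$ for $j\ge1$, all $T$ belong to $\Lambda_0$, and every $I\in\Lambda_0$ with $I\not\subseteq Q$ has $|I|>1/H$. For such $\Lambda$,
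$$
(\mathbf u_\Lambda)_T=g_T\bigl(\operatorname{Id}-\tfrac12\xi_T(\mathbf N_1,\dots,\mathbf N_J)\bigr)^{-1}L_0 , \tag{6.2}
$$
and all other coefficients with $I\not\subseteq Q$ vanish. Several families can be combined in (6.1) by using disjoint intervals.

**Lemma 11.** *Let $\Lambda$ be coarse. Let $\mathcal S'\subseteq\mathcal S$ be such that $\Lambda_j=\{0,\dots,n\}$ for all $j\in S\in\mathcal S'$, and let the node $t$ contain all these $S$. Then $\mathbf u_\Lambda$ has at $t$ at least $n^m\#\mathcal S'$ singular values of size at least*
$$
\bar g\,(\#\mathcal S)^{-1/2}(\delta/44)^{mn}.
$$
*The same holds for its restriction to the intervals of the family $\mathcal S$.*

*Proof.* For each $S\in\mathcal S'$, retain the rows belonging to $(S,z)$, with degree zero in the parametric modes outside $t$. Retain the columns $L_\mu$ with $\mu\in\{1,\dots,n\}^S$ and $\mu_j=0$ for $j\notin S$. By (6.2), this submatrix is block diagonal with respect to $S$.

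Evaluation at the Gauss nodes is an isometry onto $L_2(\varpi)$ that turns $\mathbf N_j$ into multiplication by $y_j$. Up to the factor $\bar g(\#\mathcal S)^{-1/2}$, each block is therefore the restriction to $\operatorname{span}\{L_\mu\}$ of the operator $K$ on $L_2(\varpi)$ with kernel
$$
\Bigl(1-\frac\delta{2m}z\cdot y\Bigr)^{-1}=\sum_\mu k_\mu z^\mu y^\mu,\qquad k_\mu=\frac{|\mu|!}{\mu!}\Bigl(\frac\delta{2m}\Bigr)^{|\mu|}>0 .
$$
For $\mu\in\{1,\dots,n\}^S$, we have $\mu!\le n^{|\mu|}$ and $|\mu|\le mn$, so that
$$
k_\mu\ge\Bigl(\frac{\delta|\mu|}{2emn}\Bigr)^{|\mu|}\ge\Bigl(\frac\delta{2e}\Bigr)^{mn}.
$$

The Euclidean norms $l_k$ of the monomial coefficients of $L_k$ satisfy $l_0=1$ and $l_1=\sqrt3$. The three-term recurrence gives $l_{k+1}\le2l_k+\frac2{\sqrt3}l_{k-1}$. Hence $l_k\le(5/2)^k$ and $\sum_{k=1}^nl_k^2\le8^n$. By tensorization, the monomial coefficients $p_\mu$ of any $p\in\operatorname{span}\{L_\mu\}$ have norm at most $8^{mn/2}\|p\|$.

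Such a $p$ has mean zero in each variable of $S$. Thus $\|p\|^2=\sum p_\mu\langle p,y^\mu\rangle$, with the sum over $\{1,\dots,n\}^S$. The Cauchy–Schwarz inequality gives $\sum\langle p,y^\mu\rangle^2\ge8^{-mn}\|p\|^2$ for the same range of $\mu$. Therefore
$$
\|Kp\|\,\|p\|\ge\langle Kp,p\rangle\ge\Bigl(\frac\delta{16e}\Bigr)^{mn}\|p\|^2 ,
$$
and it remains to note that $16e<44$. ∎

**Theorem 12.** *Let $0<\delta\le\frac12$, $1\le m\le J$ and $n\ge1$. There is a test problem whose Galerkin solution, for linear elements on a suitable uniform mesh and degree $n$ in each parameter, satisfies at the root $t$*
$$
\sigma_{t,k}(\mathbf u_\Lambda)\ge\frac12\binom Jm^{-1/2}\Bigl(\frac\delta{44}\Bigr)^{mn}\|\mathbf u\|,\qquad k=\binom Jmn^m .
$$

*Proof.* Use Lemma 11 with all $m$-element subsets, $\bar g=1$, $Z=0$ and $\Lambda_0=\{I:|I|\ge|T|\}$. ∎

This has two consequences for the hypotheses of (1.2). With $n=1$ and $m=\lfloor(\delta/88)^{1/s}J\rfloor\ge1$, any bound $\sigma_{t,k}(\mathbf u_\Lambda)\le Mk^{-s-1/2}$ requires $M\ge2^{m-1}\|\mathbf u\|$. The constant can thus be exponential in $J$ although $\mathbf u$ has rank one.

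With $m=J$ and $n\to\infty$, no bound $Ce^{-ck^\beta}\|\mathbf u\|$ with $\beta>1/J$ holds uniformly over test problems and discretizations. The exponent $\beta=1/J$ already follows, without any information on $\mathbf u$, from Proposition 2 with $\varepsilon=\|\mathbf u\|/\delta$.

### 6.2. Application to the adaptive method

The adaptive method generates coarse sets by itself. In addition, a component of rank about $J^m$ forces the threshold down to $O(J^{-1-m/2})$. A second component of almost the rank $J^{m+2}$ then survives thresholding.

**Theorem 13.** *Let $\alpha\in(0,1)$, $0<\delta\le\frac12$, $1\le m\le J$ and*
$$
0<\eta\le\frac{\alpha(1-\alpha^2)}{400}\Bigl(\frac\delta{44}\Bigr)^m,
$$
*and let residuals be exact.*

*(i) There is a test problem such that, for an arbitrary solver and every tree,*
$$
\operatorname{rank}(\mathbf u_2)\ge\frac12\binom Jm .
$$

*(ii) Let also $\delta\le\vartheta/2$ and $J\ge J_0(\alpha,\delta,m)$. There is a test problem such that, for STSolve on the linear tree,*
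$$
\operatorname{rank}(\mathbf u_2)\ge\frac{J^{m+2}}{(\log J)^C},\qquad C=C(\delta).
$$

*In both cases, $\|\mathbf u-\mathbf u_2\|\ge\alpha(1-\alpha^2)/48$.*

*Proof.* Put $q=\delta/44$, $c_*=\alpha(1-\alpha^2)/12$ and $\bar g=c_*/4$. We use (6.1) with $n=1$, so that $z_j=\pm1/\sqrt3$, and with at most two families, each of amplitude $\bar g$. Then $\|G\|_{L_2}\le c_*$.

Choose $Z$ such that $2\varsigma\le\delta g_T/(12\#S)$ for every interval $T$ and its set $S$. Lemma 5 applies and provides $\varsigma'$. We choose $H$ last.

*The index sets.* Consider indices $I\not\subseteq Q$. For $|I|>1/H$, the contraction of $\mathbf r_0$ equals $g_T$ if $I=T$ and is zero otherwise. For $|I|\le1/H$, it is $O(H^{-1/2})$. For large $H$, the indices $I\not\subseteq Q$ in $\Lambda_0^1$ are thus exactly the intervals $T$.

Since $\mathbf A_{\Lambda^1}=\mathbf R_{\Lambda^1}$, the coefficients $v_T$ of $\mathbf u_1$ satisfy
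$$
\sum_T|v_T-g_T|^2\le4\eta^2\le\bar g^2/16 . \tag{6.3}
$$
The function $a\sum_Tv_Th_T-G$ is therefore bounded independently of $H$ and of the solver. Its Haar coefficients again vanish for $|I|>1/H$, except at the intervals $T$. For large $H$, the second step adds no index $I\not\subseteq Q$ either.

In particular, $\Lambda^2$ is coarse. The lower bound on the error follows from $\|G-\sum_Tg_Th_T\|_{L_2}\ge\bar g$, which holds because $\|\phi\|^2_{L_2(0,1)}\ge2$.

For $j\in S$, the entry of $\mathbf r_1$ at $T$ and $L_1(y_j)$ has modulus $\delta|v_T|/(6\#S)$. Call $S$ *good* if $|v_T|\ge g_T/2$ for at least one of its intervals. By Lemma 5, $\Lambda_j^2=\{0,1\}$ for all $j$ in good sets. Moreover, (2.3) gives
$$
\|\mathbf u_2-\mathbf u_{\Lambda^2}\|\le4\eta\le\tfrac12\bar gq^m . \tag{6.4}
$$

*Proof of (i).* Take the family $\mathcal S$ of all $m$-element subsets. Each set that is not good contributes at least $\bar g^2/(4\#\mathcal S)$ to (6.3). Hence at least three quarters of the sets are good. Lemma 11, (2.1) and (6.4) give a rank of at least $(\frac34-\frac14)\#\mathcal S$ at the root.

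*Proof of (ii).* The first family consists of all $m$-element subsets of the node $t_*=\{j>2J/3\}$. Their number is $R\ge(J/(3m))^m$.

The second family consists of the transversals from Lemma 7, applied with $c=1$ and
$$
N_*=J^{m+2}\ell^{-2c_1-6},\qquad c_1=3\log_2(\sqrt2/q).
$$
Thus $(\sqrt2/q)^b\le\ell^{c_1}$, $\Sigma\le\ell^2\sqrt N$ and $N\ge N_*\ell^{-2}$. The parameters with $J/3<j\le2J/3$ are unused.

On $\Lambda^1$, STSolve returns $\lambda\mathbf f_{\Lambda^1}$ with $\lambda\ge1-\eta/\alpha\ge\frac12$, so all sets are good. As above, Lemma 11 and (6.4) give $\operatorname{rank}_{t_*}(\mathbf u_2)\ge\frac34R$.

We first bound the last threshold $\tau=\tau_{i_*-1}$ used on $\Lambda^2$. All intermediate tensors have the factor $L_0$ in the unused modes, since each thresholding step can be written as a linear map acting on either side of its matricization. Hence the nodes $\{j,\dots,J\}$ with $\lfloor J/3\rfloor<j\le\lfloor2J/3\rfloor+1$ all have the same singular values as $t_*$.

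There are at least $J/3$ such nodes. Each lowers these singular values by $\tau$ or to zero, and no other node increases them. Since $\|\mathbf x_i\|\le2\|\mathbf f\|\le4$, we obtain
$$
\tfrac34R\le\#\{k:\sigma_{t_*,k}(\mathbf x_{i_*-1})>J\tau/3\}\le\frac{144}{J^2\tau^2},\qquad\text{and so}\qquad \tau\le\frac{14}{J\sqrt R}. \tag{6.5}
$$

Now let $P$ be the restriction to the intervals of the second family. It commutes with $\mathbf A_{\Lambda^2}$. The tensor $\mathbf v=P\mathbf u_{\Lambda^2}$ has rank at most $2^bN_t$ at nodes meeting a block, and rank one at the others. With $W=E+2^{b/2}\Sigma$, Lemma 1(i) gives
$$
\|P\mathbf w_{i+1}-\mathbf v\|\le\delta\|P\mathbf w_i-\mathbf v\|+W\tau_i .
$$
Since $\|\mathbf v\|\le2\|\mathbf f\|\le2W\tau_0$ and $\delta\le\vartheta/2$, induction yields $\|P\mathbf w_{i+1}-\mathbf v\|\le2W\tau_i$. By (6.5),
$$
\|P\mathbf u_2-\mathbf v\|\le\frac{28W}{J\sqrt R}\le C_m\bigl(J^{-m/2}+q^b/\ell\bigr)\le\tfrac12\bar gq^b
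$$
for large $J$.

By Lemma 11, $\mathbf v$ has $N$ singular values of size at least $\bar gN^{-1/2}q^b$ at the root. Applying $P$ does not increase ranks, so (2.1) gives
$$
\operatorname{rank}(\mathbf u_2)\ge\tfrac34N\ge\tfrac34J^{m+2}\ell^{-2c_1-8}. \qquad ∎
$$

**Remark 14.** The error of $\mathbf u_2$ is bounded below independently of $J$. Hence (1.2) becomes false if its hypotheses are imposed only on $\mathbf u$. For test problems, $\kappa\le3$, and the conditions on $\eta$ in Theorems 4 and 13 both hold if
$$
\frac{432}{1-\nu}\,\delta^{m+1}\le\eta\le\frac{\alpha(1-\alpha^2)}{400}\Bigl(\frac\delta{44}\Bigr)^m .
$$
For each $m\ge1$ and sufficiently small $\delta$, this interval is nonempty and the convergence conditions of Section 2.3 are satisfied. In this range, the exponent $m$ for arbitrary solvers and the exponent $m+2$ for STSolve on the linear tree are both sharp.

## 7. Conclusion

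The worst-case rank overhead of the method in [8] has two sources. Soft thresholding costs a factor $J^2$ up to logarithms, even when all Galerkin solutions have rank one. The Galerkin tolerance costs a further factor $J^m$, where for fixed $\delta$ and small $\eta$ the exponent $m$ is of order $\log(1/\eta)$. No choice of solver avoids the second factor as long as (2.3) is imposed on the generated index sets, and the two factors can occur together.

The examples use coefficients in which many different subsets of parameters interact. They do not exclude better bounds under a locality assumption on the $\theta_j$, and they are consistent with the favorable experiments in [8]. We have not determined whether the logarithmic factors are necessary on the linear tree, or the exact exponent for tolerances between the intervals of Remark 14.
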